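# When Value Preservation Makes an Abstraction Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-action abstraction preserves value if it can represent a policy that is near-optimal from every ground state. Finding that policy can take exponentially many samples, even when the value loss is zero. We show that the difficulty is governed by how the loss responds to small costs on options.

Suppose the loss stays below $\kappa\tau$ whenever each option is charged a toll of at most $\tau$. If $\kappa<1$, a learner with a local simulator finds a near-optimal policy in time polynomial in the size of the abstraction, with no further assumption on the ground MDP. For larger $\kappa$, the sample complexity is $2^{\tilde O(\kappa)}$ times a polynomial in the size of the abstraction and the number of distinguishable abstract dynamics. Both dependences are necessary. We also give a subexponential bound for deterministic MDPs, and show that zero value loss implies efficient learning for most randomly perturbed tasks.

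## 1 Introduction

A good abstraction discards much of a problem and loses little of its value. Abel et al. (2020) made the second requirement precise for state abstractions paired with options. They defined the *value loss* of such a pair, identified classes with small loss, and observed experimentally that these classes speed up learning.

Their theorems concern what an abstraction can represent, which is not enough for learning. Consider a combination lock with $H$ binary digits, abstracted so that the agent sees only how many digits it has entered. The value loss is zero, yet finding the combination takes about $2^H$ trials.

We ask whether some form of value preservation implies efficient learning by itself. The lock suggests an answer. After a wrong digit, nothing is gained by entering the rest of the combination, but the optimal abstract policy enters it anyway. If each option carries a small toll, this policy can waste almost $H$ tolls. We measure an abstraction by the number $\kappa$ of tolls it can be made to waste, and we make three contributions:

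1. We bound the sample complexity of learning in terms of $\kappa$, for every finite episodic MDP (Theorem 1).
2. We show that this complexity jumps from polynomial to exponential at a constant value of $\kappa$, and that the exponent of our general bound is tight up to logarithmic factors (Theorem 2).
3. We show that zero-loss instances like the lock are degenerate (Theorem 3).

### 1.1 Background

**MDPs and options.** An episode starts at $s_1$ and consists of $H\ge2$ option choices. The finite ground state space is divided into layers $1,\dots,H$. A state abstraction $\phi$ maps each ground state to an abstract state $x$, which records the layer. Each $x$ has its own nonempty set $\mathcal O_x$ of $\phi$-relative options, which start anywhere in $x$ and run until they leave it.

Executing an option yields a reward and a state in the next layer, both possibly random. Rewards are nonnegative and sum to at most 1 along any trajectory. We write $m=\sum_x|\mathcal O_x|$ and $K=\max_x|\mathcal O_x|$. An *abstract policy* assigns one option to each abstract state. The set $\Pi$ of these policies has size at most $2^m$.

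**Samples.** The learner has a *local simulator*. One sample executes one option from $s_1$ or from any previously visited ground state. Our learners observe only rewards and abstract states. Our lower bounds also hold when ground states are observed.

**Abstractions with learning guarantees.** Preserving an optimal policy does not make standard abstract planning or Q-learning sound (Li et al., 2006). Known guarantees therefore assume more: nearly equal optimal Q-values within abstract states (Dong et al., 2019), similar models (Starre et al., 2023), repeated subproblems (Wen et al., 2020), or a realizable abstract decision process (Cipollone et al., 2025). Lobel and Parr (2024) sharpen a loss bound of Abel et al., again as a statement about representation.

**Learning with a policy class.** Trajectory trees find the best policy in $\Pi$ with about $K^H$ samples (Kearns et al., 1999). Exponential cost is unavoidable in general, even when the class contains an optimal policy (Krishnamurthy et al., 2016; Du et al., 2020). Jia et al. (2023) and Krishnamurthy et al. (2025) study which classes and simulators make agnostic learning tractable.

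The closest positive results are those of Bagnell et al. (2003), who need good reset distributions, and Mou et al. (2020), who use exact realizability and an action gap. We need neither, and we allow nonzero loss.

**Techniques.** Our condition is in the spirit of perturbation stability (Bilu and Linial, 2012). We borrow trajectory trees from Kearns et al., restarting on a newly discovered state from Yin et al. (2022), and binary merging from Bentley and Saxe (1980). One lower bound uses the set systems of Nisan and Wigderson (1994). Theorem 3 adapts the isolation argument of Mulmuley et al. (1987).

## 2 Stable State-Action Abstractions

Fix $0<\tau\le1/(16H)$. A *toll* $c$ assigns a cost $c(o)\in[0,\tau]$ to each option. Let $V_c^\pi$ and $Q_c^\pi$ denote values after tolls are subtracted. Let $V_c^*$ and $Q_c^*$ be optimal among policies that choose options with knowledge of the ground state. The original task is $c=0$, and all tolled returns lie in $[-1,1]$.

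**Definition 1** (Stability): *The value loss under toll $c$ is*
$$L_c=\min_{\sigma\in\Pi}\ \|V_c^*-V_c^\sigma\|_\infty .$$
*The pair $(\phi,\mathcal O_\phi)$ is $(\tau,\kappa)$-stable if $L_c\le\kappa\tau$ for every toll $c$.*

The loss of Abel et al. is measured against primitive actions, so it is at least $L_0$. Adding it to our bounds gives guarantees against the best primitive policy.

**Remark 1.** *Every pair is $(\tau,\,H+L_0/\tau)$-stable. A pair is $(\tau,0)$-stable if some abstract policy is optimal and its option beats every other in Q-value by at least $H\tau$ at every ground state.*

Exact homomorphisms are also $(\tau,0)$-stable, since they remain homomorphisms under tolls. Remark 1 shows that stability is broader: it does not require similar values or similar dynamics within an abstract state.

For $\kappa\ge1$ we need one more parameter.

**Definition 2** (Diversity): *Two ground states in the same layer are distinguishable if, under some abstract policy, the laws of their abstract state sequences have total variation distance greater than $1/8$. The diversity $D$ is the largest number of pairwise distinguishable states in one layer.*

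Diversity ignores rewards. If abstract transitions are Markov, then $D\le m$, however the rewards depend on hidden state or history. The lock has $D=1$.

## 3 Analysis

The *error* of a policy $\pi$ is $V_0^*(s_1)-V_0^\pi(s_1)$. The learner is given $\tau$, $\kappa$, a failure probability $\delta$ and, in part 2 below, an upper bound on $D$.

**Theorem 1.** *(Main Result) Let $(\phi,\mathcal O_\phi)$ be $(\tau,\kappa)$-stable. In each case below, a learner returns an abstract policy with the stated error with probability at least $1-\delta$.*

1. *If $\kappa<1$, the error is at most $(H+1)\tau$, and the samples and running time are*
$$O\!\left(\frac{m^2H\log(m/\delta)}{(1-\kappa)^2\tau^2}\right).$$
2. *If $\kappa\ge1$, the error is at most $(H+3\kappa)\tau$, and the number of samples is*
$$\mathrm{poly}\big(m,D,\log(1/\delta)\big)\cdot(HK)^{O(\kappa\log^2H\,\log(1/\tau))}.$$
3. *If $1\le\kappa\le H$ and transitions and rewards are deterministic, the error is at most $(H+3\kappa)\tau$, and*
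$$m^{O(\sqrt{\kappa H}\,\log^2H\,\log(1/\tau))}$$
*ordinary episodes suffice, whatever the value of $D$.*

None of these bounds involves the number of ground states.

The learners work backward from the last layer, evaluating options at a few stored ground states called *witnesses*. The danger is that a choice which is good at the witnesses may be ruinous elsewhere. We therefore treat each choice as provisional, and charge a toll for departing from it.

Stability supplies a single abstract policy that is near-optimal everywhere in the tolled task. Because it is near-optimal at the witnesses, it cannot afford many departures. When $\kappa<1$ it can afford none. Otherwise it lies in a neighborhood of our choices that is small enough to search.

Committing one layer at a time would allow about $\kappa$ departures per layer, which is useless. We instead merge layers into blocks, as in a binary counter, and commit again after each merge. This leaves $O(\log H)$ blocks and charges each layer $O(\log H)$ times.

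### 3.1 Limits

We next show that the exponential in $\kappa$, the dependence on $D$, and the factor $H$ in the error are all needed.

**Theorem 2.** *Let $3\le d\le H$, and consider any learner that takes fewer than $2^{d-1}-2$ samples. Each class below contains an instance with $K\le3$ and $m=O(H^3)$ on which, with probability greater than $1/2$, the learner's output earns less than half the optimal value:*

- *(a) $(\tau,d)$-stable pairs with $D=1$ and optimal value 1;*
- *(b) $(\tau,5)$-stable pairs with $D=O(d2^d)$ and optimal value 1;*
- *(c) $(\tau,1/2)$-stable pairs with $D=1$ and optimal value $\lfloor H/d\rfloor\tau/4$.*

Suppose $\kappa\ge5$ and $\kappa+\log_2D\le H$. By (a), (b) and Theorem 1, the logarithm of the worst-case sample complexity is $\kappa+\log D$, up to factors polylogarithmic in $m$ and $1/\tau$. Taking $d=H$ in (b) shows that learning is polynomial for fixed $\kappa<1$ and exponential at $\kappa=5$. By (c), the error in part 1 is optimal up to a factor logarithmic in the number of samples.

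The constant 1 is exact for the tolls that part 1 uses. Call a toll *avoidable* if every abstract state has an option with zero toll.

**Remark 2.** *Part 1 of Theorem 1 needs $L_c\le\kappa\tau$ only for avoidable tolls. Under that hypothesis, every fixed $\kappa>1$ admits instances with $m=\mathrm{poly}(H)$ on which earning half the optimal value takes $\Omega(2^H)$ samples.*

### 3.2 Perturbed Tasks

Our last result removes stability from the hypotheses.

**Theorem 3.** *Take any pair and any task whose returns are at most $1/2$. Add to the reward of each option $o$ an independent bonus $\xi(o)$, drawn once and uniformly from $[0,\rho]$, where $\rho\le1/(2H)$. Let $g=\delta\rho/(2m)$. With probability at least $1-\delta$, the perturbed task either has $L_0>g$ or is $(\tau,0)$-stable for every $\tau\le g/H$.*

Thus, outside a set of perturbations of probability $\delta$, zero value loss implies that an $\varepsilon$-optimal policy can be learned in time $\mathrm{poly}(m,1/\rho,1/\delta,1/\varepsilon)$.

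## 4 Conclusion

Value preservation becomes a learning guarantee once it survives small option costs. Several questions remain open. Our setting is episodic, and our stochastic results use a simulator. Parts 2 and 3 of Theorem 1 bound samples only, since their learner searches over $\Pi$. We do not know whether the logarithms in part 2 can be removed, or whether part 3 is tight.

## A Proofs

**Remark 1.**

*Proof.* A toll lowers every value and Q-value of a fixed policy by an amount in $[0,H\tau]$. Hence $L_c\le L_0+H\tau$. If $\sigma$ is optimal with margin $H\tau$, then $\sigma$ is still greedy with respect to $Q_c^\sigma$, so it is still optimal. □

.....

**Theorem 1.** We treat the three parts in turn.

*Proof.* (Part 1)

Set $\alpha=(1-\kappa)\tau/4$ and $n=\lceil\alpha^{-2}\ln(3m^2/\delta)\rceil$. The learner keeps one witness $s_x$ for each *known* abstract state $x$, starting with $s_1$.

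A pass visits the known states in decreasing order of layer. For each $o\in\mathcal O_x$, it draws a batch of $n$ rollouts from $s_x$ that execute $o$ and then follow the choices $\hat\pi$ already made in this pass. If a rollout meets an unknown abstract state, the ground state it reached becomes a witness and a new pass begins. Otherwise, $\hat\pi(x)$ is set to the option with the largest mean return $\bar Y(o)$. After a complete pass, the learner outputs $\hat\pi$, extended arbitrarily to unknown states.

There are at most $m$ passes and $m^2$ batches, which gives the stated cost.

For one batch, let $p$ be the probability that a rollout meets an unknown state. Let $Y$ be its return if it does not, and 0 if it does. Call the batch *bad* if $|\bar Y-\mathbb EY|>\alpha$, or if $p>\alpha$ and no rollout meets an unknown state. Given the past, this has probability at most $3e^{-n\alpha^2}$. So with probability at least $1-\delta$ no batch is bad, which we now assume.

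In the final pass every batch has $p\le\alpha$. Therefore any $\sigma\in\Pi$ that agrees with $\hat\pi$ on the known states in layers after $x$ satisfies
$$\bar Y(o)-\alpha\ \le\ \mathbb EY(o)\ \le\ Q_0^\sigma(s_x,o)\ \le\ \mathbb EY(o)+\alpha\ \le\ \bar Y(o)+2\alpha. \tag{1}$$

Let $c$ charge $\tau$ for each option other than $\hat\pi(x)$ at each known state $x$, and nothing elsewhere. This toll is avoidable. Choose $\sigma\in\Pi$ with $\|V_c^*-V_c^\sigma\|_\infty\le\kappa\tau$.

We claim that $\sigma=\hat\pi$ on all known states. If not, take a known state $x$ where they differ, in the latest possible layer. Then $\sigma$ pays no toll after $x$, and (1) gives
$$V_c^*(s_x)-V_c^\sigma(s_x)\ \ge\ Q_0^\sigma(s_x,\hat\pi(x))-Q_0^\sigma(s_x,\sigma(x))+\tau\ \ge\ \tau-3\alpha\ >\ \kappa\tau,$$
a contradiction.

Applying (1) at $s_1$ to both policies now yields
$$V_0^{\hat\pi}(s_1)\ \ge\ V_0^\sigma(s_1)-\alpha\ \ge\ V_c^*(s_1)-\kappa\tau-\alpha\ \ge\ V_0^*(s_1)-(H+1)\tau. \qquad\square$$

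.....

The remaining parts rest on the following lemma.

**Lemma 1.** *Fix a toll $c$, a policy $\pi\in\Pi$, a set $J$ of layers and $\nu>0$. Let $c'$ add $\nu$ to every option in $J$ that $\pi$ does not choose. Suppose that*
$$V_c^\pi(s)\ge V_c^*(s)-\eta'\qquad\text{and}\qquad V_{c'}^\sigma(s)\ge V_{c'}^*(s)-\eta .$$
*Then $\sigma$, run from $s$, differs from $\pi$ in $J$ at most $(\eta+\eta')/\nu$ times in expectation.*

*Proof.* Let $N$ be this expectation. Since $\pi$ pays none of the added toll,
$$V_c^*(s)-\nu N\ \ge\ V_c^\sigma(s)-\nu N\ =\ V_{c'}^\sigma(s)\ \ge\ V_c^\pi(s)-\eta\ \ge\ V_c^*(s)-\eta'-\eta. \qquad\square$$

*Proof.* (Part 2)

The learner takes a power of two $\ell<2H$, which we choose at the end. Table 1 lists its other parameters.

| Symbol | Value | Role |
|---|---|---|
| $\lambda$ | $1+\log_2\ell$ | Bound on commitments per layer |
| $B$ | $\lambda+\lfloor H/\ell\rfloor$ | Bound on the number of blocks |
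| $\alpha$ | $\tau/12$ | Estimation accuracy |
| $b$ | $\lceil16\kappa\lambda\rceil$ | Departures per segment |
| $r$ | $\lceil\log_2(B/\alpha)\rceil$ | Segments per block |
| $k$ | $Bbr$ | Departures allowed in a tree |
| $G$ | $(HK)^{k+1}$ | Bound on samples per tree |

Table 1: Parameters of the learner.

The learner maintains a set of witnesses, initially $\{s_1\}$. Within a pass it also maintains a toll $c$, a reference policy $\mu\in\Pi$, and a partition of the processed layers into intervals called *blocks*. A *departure* is a step that executes an option other than that of $\mu$.

*(Trees)* A tree from $s$ is built recursively. At each node reached with at most $k$ departures, we sample one reward and successor for every option. There are at most $(HK)^k$ such nodes per layer, so a tree costs at most $G$ samples.

Each $\sigma\in\Pi$ follows one path in the tree. This path has the law of a true trajectory until departure number $k+1$, which we call an *overflow*. Let $Y(\sigma)$ be the tolled return of the path, or $-1$ if it overflows. Then
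$$V_c^\sigma(s)-2\Pr[\text{overflow}]\ \le\ \mathbb EY(\sigma)\ \le\ V_c^\sigma(s). \tag{2}$$

For $s$ in a block $J$, define
$$u_s(\sigma)=\Pr[\sigma,\text{ run from }s,\text{ makes at least }b\text{ departures in }J].$$
Since $b\le k$, this event can be read from the tree. A batch of $n$ independent trees from $s$ thus gives empirical means $\hat Y_s(\sigma)$ and $\hat u_s(\sigma)$ for all $\sigma$ at once.

*(Algorithm)* A pass starts with $c=0$, an arbitrary $\mu$ and no blocks. For $h=H,\dots,1$, it takes four steps.

1. **Sample.** Draw a batch from each witness in layers $h,\dots,H$.
2. **Test.** Draw a fresh batch from each non-root state $s$ of those trees. Suppose some $\sigma$ has $\hat u_s(\sigma)>\hat u_w(\sigma)+1/5$ for every witness $w$ in the layer of $s$. (This holds vacuously if that layer has no witness.) Then make $s$ a witness and begin a new pass.
3. **Select.** Choose $\pi\in\Pi$ to minimize
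$$\max_w\Big[\max_{\sigma\in\Pi}\hat Y_w(\sigma)-\hat Y_w(\pi)\Big],$$
where $w$ ranges over the witnesses of step 1. If there are none, $\pi$ is arbitrary.
4. **Commit.** Form the block $J=\{h\}$. While $J$ is shorter than $\ell$ and the next block has the same length, merge that block into $J$. On $J$, set $\mu=\pi$ and add $\tau/\lambda$ to the toll of every option that $\pi$ does not choose.

After a complete pass, the learner outputs the policy selected at $h=1$.

There is at most one block of each length below $\ell$, so there are at most $B$ blocks. The block of a layer at least doubles between commitments. Each layer is therefore charged at most $\lambda$ times, and $c$ always takes values in $[0,\tau]$.

*(Good event)* Call a state $s$ in a block *covered* if, for every $\sigma\in\Pi$, some witness $w$ in its layer has $u_s(\sigma)\le u_w(\sigma)+1/4$. Witnesses in blocks are covered. We assume that:

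- every estimate is within $\alpha$ of its mean, for every $\sigma\in\Pi$;
- in step 1, if a tree from $w$ contains an uncovered non-root state with probability greater than $\alpha$, then some tree in its batch contains one.

By Hoeffding's inequality, a batch violates these conditions with probability at most $5\cdot2^me^{-n\alpha^2/2}$, given the past. We take the union bound below.

Since $2\alpha<1/20$, any uncovered state triggers the test. So if step 3 is reached, a tree from each witness of step 1 contains an uncovered non-root state with probability at most $\alpha$.

Conversely, if $s$ triggers the test, then for some $\sigma$,
$$u_s(\sigma)>u_w(\sigma)+1/8\quad\text{for every witness }w\text{ in its layer}. \tag{3}$$
The event defining $u$ depends only on the abstract state sequence. Hence $s$ is distinguishable from all those witnesses. There are thus at most $W=HD$ witnesses and at most $W$ passes.

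*(Invariant)* We show by induction that the following holds throughout each pass.

> If $w$ is a witness in a block $J$ and $V_c^\sigma(w)\ge V_c^*(w)-\kappa\tau$, then $\sigma$, run from $w$, makes at most $4\kappa\lambda$ departures in $J$ in expectation.

*(Base Case)* At the start of a pass there are no blocks.

*(Inductive Case)* Suppose step 3 is reached at layer $h$. By stability, some $\sigma\in\Pi$ has $\|V_c^*-V_c^\sigma\|_\infty\le\kappa\tau$. The invariant and Markov's inequality give $u_w(\sigma)\le1/4$ at every witness after layer $h$. So $u_s(\sigma)\le1/2$ at every covered state.

Run $\sigma$ from any witness $w$ of step 1. Within each block, cut its trajectory into consecutive segments, each of which is *complete* once it contains $b$ departures. Given the past, a segment that starts at a covered state completes with probability at most $1/2$. Thus, for a fixed block, the probability that its first $r$ segments all start at covered states and complete is at most $2^{-r}$.

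An overflow involves $k+1$ departures, at most one of which is in layer $h$. Some block therefore contains at least $br$ of them. The first $r$ segments in that block are complete, and they start at nodes of the tree. It follows that
$$\Pr[\text{overflow}]\ \le\ \alpha+B2^{-r}\ \le\ 2\alpha .$$

By (2), at every witness $w$ of step 1,
$$\hat Y_w(\sigma)\ge V_c^*(w)-\kappa\tau-5\alpha,\qquad \max_{\sigma'}\hat Y_w(\sigma')\le V_c^*(w)+\alpha .$$
The objective of step 3 is therefore at most $\kappa\tau+6\alpha$ at $\sigma$, and hence also at the selected $\pi$. Consequently,
$$V_c^\pi(w)\ \ge\ \hat Y_w(\pi)-\alpha\ \ge\ V_c^*(w)-2\kappa\tau-12\alpha\ \ge\ V_c^*(w)-3\kappa\tau. \tag{4}$$

Apply Lemma 1 with $\eta=\kappa\tau$, $\eta'=3\kappa\tau$ and $\nu=\tau/\lambda$. This proves the invariant for the new block. For every other block, the tolls and reference policy on and after that block are unchanged, so the invariant persists. This completes the induction.

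*(Error and cost)* At $h=1$, inequality (4) gives
$$V_0^\pi(s_1)\ \ge\ V_c^*(s_1)-3\kappa\tau\ \ge\ V_0^*(s_1)-(H+3\kappa)\tau .$$

Until a batch violates the good event there are at most $W$ passes, and so at most $2W^2HnG$ batches. We stop the learner if it exceeds $W$ passes. By a union bound, the good event has probability at least $1-\delta$ for some
$$n=O\big(\tau^{-2}(m+\log(WG/(\delta\tau)))\big).$$
The total number of samples is at most
$$2W^2Hn^2G^2. \tag{5}$$

Take $\ell\in[H,2H)$. Then $B=O(\log H)$, $b=O(\kappa\log H)$ and $r=O(\log(1/\tau))$. Substituting into (5) gives the stated bound. □

.....

*Proof.* (Part 3)

We use the same learner with a different bound on the number of witnesses. All estimates are now exact with $n=1$, and $u_s(\sigma)\in\{0,1\}$.

Consider a new witness $s$ that is not the first in its layer. By (3), some $\sigma$ has $u_s(\sigma)=1$ and $u_w(\sigma)=0$ at all earlier witnesses $w$ of that layer. Take the sequence of options that $\sigma$ executes from $s$ to the end of the block.

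No earlier witness $w$ can execute this sequence. Each option identifies its abstract state, so if $w$ could, then $\sigma$ would execute the same sequence from $w$, giving $u_w(\sigma)=1$.

Each such witness therefore adds a new executable sequence of length at most $\ell$, and we may take $W=H(1+\ell m^\ell)$. Choose $\ell\in[\sqrt{\kappa H},2\sqrt{\kappa H})$. Then
$$k=O\big(\sqrt{\kappa H}\,\log^2H\,\log(1/\tau)\big),$$
and (5) gives the claim, since $H,K\le m$. Finally, any visited state can be reached again by replaying its options from $s_1$, so each sample costs one episode. □

.....

**Theorem 2.**

*Proof.* Each family is indexed by a secret word $z\in\{0,1\}^d$. Transitions do not depend on $z$, and the secret affects a reward only when an option completes that word. We pad unused layers with one state and one zero-reward option. Their tolls are the same for all policies, so we omit them from the calculations.

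In each family, a fixed output policy will earn half the optimal value for at most two secrets. Granting this, run the learner on the instance with the secret rewards deleted. With $n$ samples it completes at most $n$ distinct words. For every other $z$, its run on the true instance is identical. Its success probability, averaged over $z$, is therefore at most $(n+2)/2^d<1/2$.

*(a)* Each of the first $d$ layers has one abstract state, with options 0 and 1. The ground state is the word entered so far, and completing $z$ pays 1.

The abstract policy that enters $z$ collects the largest available reward from every ground state. Its tolls exceed the minimum by at most $d\tau$, so the pair is $(\tau,d)$-stable. For any policy, the probabilities of completing the different words sum to 1. At most two of them are at least $1/2$.

*(b)* Let $q\in[5d,10d]$ be prime. For $v\in\{0,1\}^{h-1}$, define
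$$Z_v=\Big\{\Big(a,\ \sum_{i<h}v_ia^{i-1}\Big):a\in\mathbb F_q\Big\}.$$
Distinct words of equal length give distinct polynomials of degree less than $d$. Their sets therefore share at most a fraction $d/q\le1/5$ of their points.

The ground states in layer $h\le d$ are the pairs $(v,x)$ with $x\in Z_v$, and the abstract state is $(h,x)$. The start is any such pair in layer 1. There are three options:

- Option $j\in\{0,1\}$ moves to $(vj,x')$, with $x'$ uniform in $Z_{vj}$. In layer $d$ it instead pays 1 if $vj=z$, and 0 otherwise.
- The option *quit* pays $2\tau(d-h+1)\le1/8$ and moves to a separate track. This track has one state per layer, each with its own abstract state and one zero-reward option.

Let $\sigma$ play $z_h$ on $Z_{z_{<h}}$ and quit elsewhere. Fix any toll. If $v$ is a prefix of $z$, then $\sigma$ earns at least $15/16$, while any other option earns at most $1/8$. So $\sigma$ is optimal at these states.

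Suppose $v$ is not a prefix of $z$. For $h<d$, compare quitting now with entering one digit and then quitting. Quitting now earns $2\tau$ more reward, and the two plans differ in two tolls each. Its advantage thus lies in $[0,4\tau]$. For $h=d$, its advantage over entering a digit lies in $[\tau,3\tau]$. By backward induction, quitting is optimal, and each digit has Q-value at most $4\tau$ below the optimum.

After each digit, $\sigma$ enters another with probability at most $1/5$. Its loss is the expected sum of these gaps, which is at most $4\tau\sum_{i\ge0}5^{-i}=5\tau$.

Each layer has $O(d2^d)$ ground states, which bounds $D$, and $m\le3dq^2+H$. Earning $1/2$ requires completing $z$ with probability at least $3/7$. A fixed policy does so for at most two secrets.

*(c)* Repeat the lock of (a) for $\lfloor H/d\rfloor$ rounds, with the same secret. Clear the entered word after each round, and pay $\tau/4$ for each success.

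Given a toll, let $\sigma$ enter the best word for each round. It is optimal from the start of every round. Replacing a suffix of its word by the cheapest suffix would forfeit at most $\tau/4$ in reward. So the tolls on any of its suffixes exceed the minimum by at most $\tau/4$. From the middle of a round, $\sigma$ also misses at most $\tau/4$ in reward. Hence $L_c\le\tau/2$.

Earning half the optimal value requires entering $z$ in half the rounds, in expectation. A fixed policy does so for at most two secrets. □

.....

**Remark 2.**

*Proof.* The only toll used in the proof of part 1 is avoidable.

For the lower bound, take construction (b) with $d=H$ and delete the option *quit* and its track. Choose a prime $q$ between $q_0=\max\{2,H^2/(\kappa-1)\}$ and $2q_0$. Given an avoidable toll, let $\sigma$ play $z_h$ on $Z_{z_{<h}}$ and a zero-toll option elsewhere.

As before, $\sigma$ is optimal when $v$ is a prefix of $z$. At any other state the optimal value is 0. There, $\sigma$ pays at most $\tau$ on its first step, and pays a toll on each later step with probability at most $H/q$. Its loss is at most $\tau(1+H^2/q)\le\kappa\tau$. The counting argument of Theorem 2 applies unchanged. □

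.....

**Theorem 3.**

*Proof.* All values refer to the perturbed task. For an option $o\in\mathcal O_x$ with $|\mathcal O_x|\ge2$, define its worst margin
$$\Delta(o)=\min_{s:\,\phi(s)=x}\ \min_{o'\in\mathcal O_x\setminus\{o\}}\big[Q_0^*(s,o)-Q_0^*(s,o')\big].$$

No abstract state is visited twice, so $\Delta(o)-\xi(o)$ depends only on the other bonuses. Conditioning on them gives $\Pr[|\Delta(o)|\le g]\le2g/\rho$. With probability at least $1-\delta$, no option has $|\Delta(o)|\le g$.

On this event, suppose $L_0\le g$, and let $\sigma$ attain it. As in Theorem 2 of Abel et al. (2020), every ground state satisfies
$$Q_0^*(s,\sigma(\phi(s)))\ \ge\ V_0^\sigma(s)\ \ge\ V_0^*(s)-g .$$
So $\Delta(\sigma(x))\ge-g$, and therefore $\Delta(\sigma(x))>g$, at every $x$ with at least two options. Hence $\sigma$ is optimal with margin $g\ge H\tau$, and Remark 1 completes the proof. □

## References

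D. Abel, N. Umbanhowar, K. Khetarpal, D. Arumugam, D. Precup, and M. L. Littman. Value preserving state-action abstractions. In *AISTATS*, 2020.

J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider. Policy search by dynamic programming. In *NeurIPS*, 2003.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

Y. Bilu and N. Linial. Are stable instances easy? *Combinatorics, Probability and Computing*, 2012.

R. Cipollone, L. Iocchi, and M. Leonetti. Realizable abstractions: Near-optimal hierarchical reinforcement learning. *arXiv:2512.04958*, 2025.

S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. *arXiv:1912.06366*, 2019.

S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

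Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? In *NeurIPS*, 2023.

M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NeurIPS*, 1999.

A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. In *NeurIPS*, 2016.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. In *COLT*, 2025.

L. Li, T. J. Walsh, and M. L. Littman. Towards a unified theory of state abstraction for MDPs. In *ISAIM*, 2006.

S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. *arXiv:2406.16249*, 2024.

W. Mou, Z. Wen, and X. Chen. On the sample complexity of reinforcement learning with policy space generalization. *arXiv:2008.07353*, 2020.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

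N. Nisan and A. Wigderson. Hardness vs. randomness. *Journal of Computer and System Sciences*, 1994.

R. A. N. Starre, M. Loog, E. Congeduti, and F. A. Oliehoek. An analysis of model-based reinforcement learning from abstracted observations. *Transactions on Machine Learning Research*, 2023.

Z. Wen, D. Precup, M. Ibrahimi, A. Barreto, B. Van Roy, and S. Singh. On efficiency in hierarchical reinforcement learning. In *NeurIPS*, 2020.

D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, and C. Szepesvári. Efficient local planning with linear function approximation. In *ALT*, 2022.
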